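# Bias annihilation and sharp rates for smoothed cross-validation with unconstrained pilots

Claude

*Autonomous unpublished manuscript*

## Summary

The smoothed cross-validation selector of a $d\times d$ bandwidth matrix is known to converge at relative rate $n^{-2/(d+6)}$. For $d\ge2$, it has been thought that its bias cannot in general be removed by the choice of pilot. We show that an unconstrained pilot does remove it. For spherically symmetric non-negative kernels under standard conditions, and a bounded density with three square-integrable derivatives, a non-random pilot depending on the density gives the rate $n^{-(d+4)/(2d+12)}$ with a normal limit. No non-random pilot matrix that tends to zero more slowly than the optimal bandwidth does better, in rate or in limiting concentration. With four derivatives, a normal pilot kernel and a pilot that varies with the bandwidth, minimization over a slowly widening range gives the rate $n^{-1/2}$ in every dimension, with the efficient influence function. Data-based pilots with a normal kernel achieve these two rates when the Sobolev smoothness exceeds $3+d/4$ and $4+d/4$, respectively.

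*Key words:* bandwidth factorization; bias annihilation; kernel density estimation; relative rate of convergence; unconstrained bandwidth matrices.

## 1. Introduction

A multivariate kernel density estimator can follow the orientation of the data only if its bandwidth is allowed to be a general positive-definite matrix. Selectors of this matrix are usually compared by their relative rate of convergence to the minimizer of the mean integrated squared error (MISE).

For $d=1$ the theory is well developed. Smoothed cross-validation (SCV) is due to Hall, Marron & Park (1992). Jones & Sheather (1991) showed that the diagonal terms of a pilot estimator can cancel its smoothing bias, which leads to the rate $n^{-5/14}$. Jones, Marron & Park (1991) let the pilot depend on the bandwidth and reached $n^{-1/2}$ with non-negative kernels. This rate is optimal (Hall & Marron 1991). The best constant was found by Fan & Marron (1992), and Kim, Park & Marron (1994) attained it with non-negative kernels. For $d\ge2$, Wu & Tsai (2004) obtained root-$n$ selectors of diagonal matrices by cutting off the sample characteristic function, following Chiu (1991).

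The published rates that we know of for unconstrained matrices are much slower. Chacón & Duong (2012, theorem 3) obtained $n^{-2/(d+6)}$ for SCV with an unconstrained pilot, assuming six derivatives. This is also the rate with a scalar pilot (Duong & Hazelton 2005b). Plug-in selection with element-wise pilots has rate $n^{-4/(d+12)}$ relative to the asymptotically optimal matrix (Duong & Hazelton 2005a). Ordinary cross-validation has rate $n^{-d/(2d+8)}$ (Chacón & Duong 2013). Chacón & Duong (2012, 2013) attribute the slow rate of SCV to the impossibility of bias annihilation for $d\ge2$. For the same reason, the 2012 paper considers it unlikely that the root-$n$ method of Jones *et al.* (1991) extends to higher dimensions.

We show that both univariate devices extend to every dimension. With the SCV criterion unchanged, a different pilot gives the rate $n^{-(d+4)/(2d+12)}$ under three derivatives. This is faster than all three rates above for every $d$, and it is sharp among non-random pilots satisfying the condition of Chacón & Duong (2012). A matrix version of the factorization of Jones *et al.* (1991) then gives $n^{-1/2}$ under four derivatives, with a normal pilot kernel and a mildly restricted range of minimization.

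Section 2 sets up the problem. Section 3 contains the results for theoretical pilots, which depend on the density, and Section 4 shows that data-based pilots match them under further smoothness. All results are asymptotic, for a fixed density. The proofs are in the Appendix.

## 2. Optimal bandwidth selection

Let $X_1,\dots,X_n$ be a sample from a density $f$ on $\mathbb R^d$, and let
$$\hat f_H(x)=n^{-1}\sum_{i=1}^n|H|^{-1/2}K\{H^{-1/2}(x-X_i)\}.$$
Here $H$ belongs to the cone $\mathcal F$ of positive-definite matrices in the space $\mathcal S$ of symmetric $d\times d$ matrices. Norms and gradients on $\mathcal S$ refer to $\langle A,E\rangle=\operatorname{tr}(AE)$. We write $R(K)=\int K(x)^2dx$, $\int xx^\top K(x)\,dx=m_2(K)I$ and $\mu=m_2(K)^2/4$. The standard normal density is $\phi$, and
$$h=n^{-1/(d+4)}.$$

The following conditions concern the kernel $K$, the pilot kernel $L$, the density and the pilot matrix $G$.

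- **(K)** $K$ is a spherically symmetric, square-integrable density with finite fourth moments.
- **(L)** $L$ is a spherically symmetric density with finite second moments and square-integrable derivatives of orders $0$ to $4$.
- **(D$_s$)** $f$ is bounded, and its characteristic function $\varphi$ satisfies $\int|t|^{2s}|\varphi(t)|^2dt<\infty$.
- **(G)** $G=G_n\in\mathcal F$ is non-random and does not vary with $H$, and $G_n\to0$, $h^2G_n^{-1}\to0$.

Conditions (K) and (L) are assumed throughout. The density condition of Chacón & Duong (2012) implies (D$_6$), and (G) is their pilot condition at bandwidths of the optimal order.

We work in the frequency domain. An integral written without a differential is taken over $\mathbb R^d$ with respect to $(2\pi)^{-d}dt$. Put
$$q_A=t^\top At,\qquad p=|\varphi|^2,\qquad \hat p=\Big|n^{-1}\sum_{j}e^{it^\top X_j}\Big|^2 .$$
Let $\kappa(|t|^2)$ and $\lambda(|t|^2)$ be the characteristic functions of $K$ and $L*L$, and let $\delta=(1-\kappa)^2$. For $L=\phi$ we have $\lambda(q)=e^{-q}$. By Parseval's identity, the MISE and the SCV criterion of Chacón & Duong (2012) are
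$$\mathrm{MISE}(H)=n^{-1}|H|^{-1/2}R(K)+\int\delta(q_H)p-n^{-1}\int\kappa(q_H)^2p,\tag{1}$$
$$\mathrm{SCV}(H;G)=n^{-1}|H|^{-1/2}R(K)+\int\delta(q_H)\lambda(q_G)\hat p.\tag{2}$$
Their minimizers over $\mathcal F$ are denoted by $H_{\rm MISE}$ and $\hat H(G)$.

The asymptotic MISE at $H=h^2C$ is $h^4M(C)$, where
$$M(C)=R(K)|C|^{-1/2}+\mu\int q_C^2\,p .$$
The first term is convex, being a multiple of $\int e^{-q_C}$. The second is a positive-definite quadratic form, because $p>0$ near the origin. Also $M\to\infty$ at the boundary of $\mathcal F$ and at infinity. Hence $M$ has a unique minimizer $C_0$, and its Hessian $\mathcal J:\mathcal S\to\mathcal S$ at $C_0$ is invertible.

Lemma 2 below shows that $C_n=h^{-2}H_{\rm MISE}\to C_0$. We therefore measure the relative error of a selector by
$$\mathrm{RE}(\hat H)=h^{-2}(\hat H-H_{\rm MISE}).$$
A relative rate $n^{-\alpha}$ means that $\mathrm{RE}(\hat H)=O_P(n^{-\alpha})$.

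## 3. Pilot selection for smoothed cross-validation

### 3.1. Pilots that do not vary with the bandwidth

The bias vector of Chacón & Duong (2012) is, in our notation,
$$\omega_4(G)=\int t^{\otimes4}\{n^{-1}\lambda(q_G)-m_2(L)q_G\,p\}.\tag{3}$$
They choose $G$ to minimize $\|\omega_4(G)\|$, and observe that the minimum is in general positive. However, the squared bias in their theorem 2 vanishes as soon as
$$(\operatorname{vec}^\top C_0\otimes I_{d^2})\,\omega_4(G)=0.\tag{4}$$
This system has only $d(d+1)/2$ distinct equations, which is the number of free entries of an unconstrained pilot. So the factor involving $C_0$ cannot be discarded when $G$ is optimized.

In fact (4) is the first-order condition of a convex problem. Let $c_L=\int|t|^4\lambda(|t|^2)\big/\int|t|^4e^{-|t|^2}$ and
$$\Psi(\Gamma)=\tfrac12c_L(4\pi)^{-d/2}|\Gamma|^{-1/2}\operatorname{tr}(C_0\Gamma^{-1})+\tfrac12m_2(L)\int q_{C_0}q_\Gamma^2\,p .\tag{5}$$

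**Theorem 1.** *Suppose that (K), (L) and (D$_3$) hold. Then $\Psi$ is strictly convex on $\mathcal F$ and has a unique minimizer $\Gamma_0$, and $n^{-2/(d+6)}\Gamma_0$ is the only solution of (4) in $\mathcal F$. Moreover, there are non-random $G_n^*\in\mathcal F$ with $n^{2/(d+6)}G_n^*\to\Gamma_0$ such that, for all large $n$,*
$$\mathbb E\,\nabla_H\mathrm{SCV}(H_{\rm MISE};G_n^*)=0 .$$

The pilot $G_n^*$ removes the bias of the gradient to all orders, so the variance determines the rate. Put
$$r_n=n^{-(d+4)/(2d+12)},$$
and let $Z$ be the centred normal element of $\mathcal S$ with
$$\operatorname{var}\langle Z,E\rangle=\tfrac12m_2(K)^4R(f)\int q_{C_0}^2\,q_E^2\,\lambda(q_{\Gamma_0})^2,\qquad E\in\mathcal S .$$
This variance is positive for every $E\neq0$.

**Theorem 2.** *Suppose that (K), (L) and (D$_3$) hold.*

*(i) $r_n^{-1}\mathrm{RE}\{\hat H(G_n^*)\}\to\mathcal J^{-1}Z$ in distribution.*

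*(ii) For every sequence $G_n$ satisfying (G) and every $x>0$,*
$$\limsup_{n\to\infty}P\big[\|\mathrm{RE}\{\hat H(G_n)\}\|\le xr_n\big]\le P(\|\mathcal J^{-1}Z\|\le x).$$

*(iii) If $G_n$ satisfies (G) and $\liminf\|n^{2/(d+6)}G_n-\Gamma_0\|>0$, then for some $c>0$*
$$P\big[\|\mathrm{RE}\{\hat H(G_n)\}\|\ge cn^{-2/(d+6)}\big]\to1 .$$

For $d=1$, $r_n$ is the familiar $n^{-5/14}$. For $d\le4$ it equals the rate known for plug-in selection of a single scalar bandwidth, and for $d>4$ it is faster than that rate, $n^{-4/(d+6)}$ (see Chacón & Duong 2013, section 3.4). The exponents $\alpha$ for unconstrained matrices compare as follows.

| Selector | $d=2$ | $d=3$ | $d=4$ | $d=10$ | $d\to\infty$ |
|---|---|---|---|---|---|
| SCV, Chacón & Duong (2012) | 1/4 | 2/9 | 1/5 | 1/8 | 0 |
| Plug-in, element-wise pilots | 2/7 | 4/15 | 1/4 | 2/11 | 0 |
| Ordinary cross-validation | 1/6 | 3/14 | 1/4 | 5/14 | 1/2 |
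| SCV, Theorem 2 | 3/8 | 7/18 | 2/5 | 7/16 | 1/2 |

Part (iii) shows that constraining the pilot can cost a power of $n$. It also shows that the gain in part (i) cannot be had by a finer analysis of the earlier pilots.

**Corollary 1.** *Let $d\ge2$. For each class of pilots below there is a density, with all derivatives bounded and square-integrable, such that the conclusion of Theorem 2(iii) holds for every sequence in the class that satisfies (G):*

*(i) diagonal matrices;*

*(ii) multiples of the covariance matrix of $f$;*

*(iii) minimizers of $\|\omega_4(G)\|$ over $\mathcal F$.*

### 3.2. Pilots that vary with the bandwidth

Theorem 2(ii) does not cover pilots that are functions of $H$. For $B\in\mathcal F$ and $\epsilon\ge0$, consider
$$G_{B,\epsilon}(H)=|BH^{-1}|^{\epsilon}\,BH^{-1}BH^{-1}B\in\mathcal F .\tag{6}$$
When $d=1$ and $\epsilon=0$, this is the factorization of Jones *et al.* (1991). The pilot (6) need not be small when $H$ has a very small eigenvalue. We therefore define $\hat H(B,\epsilon)$ as the minimizer of $\mathrm{SCV}\{H;G_{B,\epsilon}(H)\}$ over
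$$\mathcal F_n=\{H\in\mathcal F:\text{ all eigenvalues of }h^{-2}H\text{ lie in }[1/\log n,\ \log n]\}.$$
With $\mathsf D^2$ the Hessian operator, put $\xi=m_2(K)^2\,\mathsf D^2\operatorname{tr}(C_0\mathsf D^2f)$.

**Theorem 3.** *Suppose that (K) and (D$_4$) hold and that $L=\phi$.*

*(i) There are non-random $B_n\in\mathcal F$ such that $\mathrm{RE}\{\hat H(B_n,0)\}=O_P(n^{-1/2})$.*

*(ii) For $\epsilon_n=n^{-2/(d+8)}\log n$, there are non-random $B_n\in\mathcal F$ such that*
$$\mathrm{RE}\{\hat H(B_n,\epsilon_n)\}=-\frac1n\sum_{i=1}^n\mathcal J^{-1}\{\xi(X_i)-\mathbb E\xi(X_1)\}+o_P(n^{-1/2}).$$

**Remark 1.** The influence function in (ii) is the efficient one for the functional $f\mapsto C_0$. Indeed, let $a$ be smooth and bounded, with bounded derivatives and $\mathbb Ea(X_1)=0$. Differentiating $\nabla M(C_0)=0$ along the densities $f(1+xa)$ shows that $C_0$ has derivative $-\mathcal J^{-1}\mathbb E\{\xi(X_1)a(X_1)\}$ at $x=0$. Such scores $a$ are dense among the centred elements of $L_2(f)$. For $d=1$, the relative error of $\hat H^{1/2}$ has asymptotic variance $\frac4{25}n^{-1}\operatorname{var}\{f^{(4)}(X_1)\}/R(f'')^2$, which is the bound of Fan & Marron (1992).

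## 4. Data-based implementation

The three pilots of Section 3 can be estimated by one scheme. We label the cases as follows, with $\rho_n$ the rate to be attained.

| Case | Result | $\nu$ | $\gamma$ | $\epsilon$ | $\rho_n$ |
|---|---|---|---|---|---|
| (a) | Theorem 2(i) | 1 | $n^{-2/(d+6)}$ | not used | $r_n$ |
| (b) | Theorem 3(i) | 2 | $n^{-2/(d+8)}$ | $0$ | $n^{-1/2}$ |
| (c) | Theorem 3(ii) | 2 | $n^{-2/(d+8)}\log n$ | $\gamma$ | $n^{-1/2}$ |

We write the pilot as a function $G(C;A,\theta)$ of $C=h^{-2}H$. Here $A\in\mathcal F$ is the point at which the bias is to be removed, and $\theta$ is a parameter of dimension $d(d+1)/2$.

In case (a), take $\theta=\Gamma\in\mathcal F$, $G(C;A,\theta)=\gamma\Gamma$ and $\theta_0=\Gamma_0$.

In cases (b) and (c), take $\theta=(\tau,Y)$, with $\tau>0$ and $Y\in\mathcal S$ of trace zero, and
$$G(C;A,\theta)=\gamma\tau|AC^{-1}|^\epsilon\,\bar BC^{-1}\bar BC^{-1}\bar B,\qquad \bar B=A^{1/2}(I+\gamma Y)A^{1/2}.\tag{7}$$
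For bounded $Y$ and large $n$, this has the form (6) with $B$ a positive multiple of $\bar B$. To define $\theta_0$, put $u=C_0^{1/2}t$, $q=|u|^2$ and
$$Q(Y,E)=\int q\{q\,u^\top YEu-(u^\top Yu)(u^\top Eu)\}p .$$
Let $\alpha(\tau)=\frac14(d+2)(d+6)(4\pi)^{-d/2}|C_0|^{-1/2}\tau^{-(d+4)/2}$ in case (b), and $\alpha(\tau)=\tau\int q^3p$ in case (c). Then $\theta_0$ is the solution of
$$6\tau Q(Y,E)-\tau^2\int q^3(u^\top Eu)\,p+\alpha(\tau)\operatorname{tr}E=0\quad\text{for all }E\in\mathcal S.\tag{8}$$
The solution is unique by Lemma 3: the choice $E=I$ gives $\tau$ explicitly, and $Y$ then solves a linear system.

In all cases define
$$W=\nabla_C\big\{h^{-4}\delta(h^2q_C)\lambda(q_{G(C;A,\theta)})\big\}\Big|_{C=A},\qquad W_0=h^{-2}\delta'(h^2q_A)\,tt^\top,$$
and, for a function $\pi$ standing in for $p$,
$$\Phi_n(A,\theta;\pi)=\gamma^{-\nu}\Big\{n^{-1}\int W+\int(W-W_0)\pi\Big\}.\tag{9}$$
Up to a negligible term, $\gamma^\nu\Phi_n(A,\theta;p)$ is the bias of the rescaled SCV gradient at $A$. We estimate $p$ by
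$$\tilde p=\chi\,(\hat p-n^{-1}),\qquad \chi=1-(1-e^{-b^2|t|^2})^k,\qquad b=\gamma^{1/2}\log n,\qquad k=\lfloor d/4\rfloor+1 .$$
For $d\le3$, $\chi$ corresponds to a normal kernel. For $d\ge4$ it corresponds to a higher-order kernel obtained by iterated twicing (Stuetzle & Mittal 1979), which is used only to tune the pilot.

The selector is computed in three steps.

1. Put $\hat C^{(0)}=h^{-2}\hat H(n^{-2/(d+6)}I)$. Compute $\tilde\theta$ in the same way as $\theta_0$, with $(\hat C^{(0)},\tilde p)$ in place of $(C_0,p)$ in (5) or (8).
2. For $j=1,\dots,k+\nu-1$, let $\hat\theta^{(j)}$ be a root of $\Phi_n(\hat C^{(j-1)},\cdot\,;\tilde p)$ nearest to $\tilde\theta$. Let $h^2\hat C^{(j)}$ minimize SCV with the pilot $G(\cdot\,;\hat C^{(j-1)},\hat\theta^{(j)})$, over $\mathcal F$ in case (a) and over $\mathcal F_n$ otherwise.
3. Return $\hat H=h^2\hat C^{(k+\nu-1)}$.

If a step is undefined, return $h^2I$. The proof shows that the probability of this tends to zero.

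**Theorem 4.** *Suppose that (K) holds, that $L=\phi$, and that (D$_s$) holds for some $s>2+\nu+d/4$. Then the data-based selector $\hat H$ satisfies the conclusion of Theorem 2(i) in case (a), of Theorem 3(i) in case (b), and of Theorem 3(ii) in case (c).*

The selector does not use the value of $s$. We have not studied its finite-sample behaviour.

## Appendix: Proofs

We write $\lesssim$ for an inequality up to a constant that does not depend on $n$ or $t$. Constants are uniform when $C$, $A$ and $\theta$ range over compact sets, and $n$ is large. Condition (D$_3$) is assumed throughout, and (D$_4$) when $\nu=2$.

We begin with the kernels. If $\zeta$ is the first coordinate of a vector with density $K$, then $\kappa(q)=\mathbb E\cos(q^{1/2}\zeta)$. The function $y\mapsto\cos y^{1/2}$ has two bounded continuous derivatives on $[0,\infty)$, so by (K) the same is true of $\kappa$, and $\kappa'(0)=-m_2(K)/2$. Hence $\delta(0)=\delta'(0)=0$ and $|\delta''(q)-2\mu|\lesssim\min(1,q)$. Since $K$ is a density, $\kappa(q)<1$ for $q>0$ and $\kappa(q)\to0$ as $q\to\infty$. Thus $\delta_h(q)=h^{-4}\delta(h^2q)$ satisfies, for $j=0,1,2$ and any $h>0$,
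$$|\delta_h^{(j)}(q)|\lesssim q^{2-j},\qquad|\delta_h^{(j)}(q)-(\mu q^2)^{(j)}|\lesssim h^2q^{3-j},\qquad\delta_h(q)\gtrsim\min(q^2,h^{-4}).\tag{10}$$

Similarly, $0\le\lambda\le1$, $\lambda'$ is bounded and continuous, and $\lambda'(0)=-m_2(L)$. Condition (L) gives $\int(1+|t|^8)\lambda(|t|^2)<\infty$, and therefore
$$q\lambda(q)^2\le2\int_q^\infty y\lambda(y)|\lambda'(y)|\,dy\lesssim1.\tag{11}$$

Let $S_n(C)$ and $M_n(C)$ be $h^{-4}$ times (2) and (1) at $H=h^2C$. Derivatives of $S_n$ include any dependence of $G$ on $C$. Put $w_0=\delta_h(q_C)$, $w=w_0\lambda(q_G)$ and $T_n(C)=h^d\int\kappa(h^2q_C)^2p$. Then
$$S_n-M_n=\int(w-w_0)p+\int w(\hat p-p)+T_n.\tag{12}$$
We have $0\le T_n\le h^dR(f)$, and the first two derivatives of $T_n$ are $O(h^{d+2})=o(n^{-1/2})$.

The sample characteristic function is unbiased with variance $(1-p)/n$, so
$$\mathbb E\hat p=p+n^{-1}(1-p),\qquad\mathbb E|\hat p-p|\le2(p/n)^{1/2}+n^{-1}.\tag{13}$$
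Put $\gamma_0=n^{-2/(d+4+2\nu)}$. In each of the three cases, $\gamma_0\le\gamma\le\gamma_0\log n$, $h^2=o(\gamma)$, $n^{-1/2}=o(\gamma^\nu)$ and
$$\rho_n^2=\gamma_0^{2\nu+d/2}=n^{-1}\gamma_0^{\nu-2}=n^{-2}\gamma_0^{-(d+8)/2}.\tag{14}$$
By (13), the Cauchy–Schwarz inequality and (D$_{2+\nu}$), for any $c>0$,
$$\mathbb E\int|t|^4e^{-c\gamma|t|^2}|\hat p-p|\lesssim n^{-1/2}\gamma^{-(d+4-2\nu)/4}+n^{-1}\gamma^{-(d+4)/2}\lesssim\gamma^\nu.\tag{15}$$

The theorems rest on three lemmas. The first describes the random part of the criterion.

**Lemma 1.** *Let $v\in L_1\cap L_2$ be real and even, and put $\check v(x)=\int ve^{it^\top x}$. Then*
$$\int v(\hat p-\mathbb E\hat p)=(1-n^{-1})\Big[\frac2n\sum_{i}\{\check v*f(X_i)-\mathbb E\,\check v*f(X_1)\}+U_n(v)\Big].$$
*The two terms in square brackets are centred, with variances $\lesssim n^{-1}\int v^2p$ and $\lesssim n^{-2}\int v^2$, respectively. If $v_n(t)=\ell_n(gt)$ are such functions, with $\ell_n\to\ell$ in $L_2$, $g\to0$ and $ng^d\to\infty$, then $ng^{d/2}U_n(v_n)\to N\{0,2R(f)\int\ell^2\}$ in distribution.*

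**Proof.** We have $\int v\hat p=n^{-2}\sum_{i,j}\check v(X_i-X_j)$. The display is its Hoeffding decomposition, with $U_n(v)$ the degenerate $U$-statistic. The variance bounds follow from Parseval's identity, because $f$ is bounded and the density of $X_1-X_2$ is at most $R(f)$. That density is also continuous and equals $R(f)$ at the origin.

The bound on the variance of $U_n$ holds for any square-integrable even function in place of $\check v$. By $L_2$ approximation, it is therefore enough to treat the kernel $g^{-d}\psi\{(x-y)/g\}$, with $\psi\neq0$ fixed, even, continuous and compactly supported. Let $\psi_n(x,y)$ be the degenerate part of $\psi\{(x-y)/g\}$, and put $\bar\psi_n(x,y)=\mathbb E\,\psi_n(X_1,x)\psi_n(X_1,y)$.

Theorem 1 of Hall (1984) states that $\sum_{i<j}\psi_n(X_i,X_j)$ is asymptotically normal with mean zero and variance $\frac12n^2\mathbb E\psi_n^2$, provided that
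$$(\mathbb E\bar\psi_n^2+n^{-1}\mathbb E\psi_n^4)/(\mathbb E\psi_n^2)^2\to0,$$
where the kernels are evaluated at $(X_1,X_2)$. Here $\psi_n(x,y)=\psi\{(x-y)/g\}+O(g^d)$ uniformly. Hence $\mathbb E\psi_n^2\sim g^dR(f)R(\psi)$ and $\mathbb E\psi_n^4\lesssim g^d$. Also $|\bar\psi_n(x,y)|\lesssim g^d1\{|x-y|\le cg\}+g^{2d}$ for some $c$, so $\mathbb E\bar\psi_n^2\lesssim g^{3d}$. The ratio is $O(g^d+n^{-1}g^{-d})$, which tends to zero. □

**Lemma 2.** *For large $n$, $M_n$ has a unique minimizer $C_n$, and $C_n\to C_0$. Suppose that either*

*(i) the pilot satisfies (G), or*

*(ii) $L=\phi$ and the pilot is $G(\cdot\,;A,\theta)$, where $(A,\theta)$ may be random but lies in a fixed compact set with probability tending to one.*

*Then, with probability tending to one, $S_n$ has a unique minimizer $\hat C$ over $\mathcal F$ (over $h^{-2}\mathcal F_n$ in cases (b) and (c)), and*
$$\hat C-C_n=-\{\mathcal J^{-1}+o_P(1)\}\nabla S_n(C_n).\tag{16}$$
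*Under (ii), the first two derivatives of $S_n-M_n$ are $O_P(\gamma)$, uniformly on compact sets.*

**Proof.** By (10), $M_n\to M$ together with two derivatives, uniformly on compact sets. We first show that the same holds for $S_n$, in probability.

Under (i), put $\eta_n=n^{-1}|G|^{-1/2}\|G^{-1}\|^2$. Substituting $G^{-1/2}t$ for $t$ gives
$$n^{-1}\int|t|^4\lambda(q_G)\asymp\eta_n\lesssim(h^2\|G^{-1}\|)^{(d+4)/2}\to0 .$$
For $j\le2$ we have $\|\nabla^j(w-w_0)\|\lesssim\|G\||t|^6$ and $\|\nabla^jw\|\lesssim|t|^4\lambda(q_G)$. By (12), (13) and the Cauchy–Schwarz inequality, $\nabla^j(S_n-M_n)=O_P(\|G\|+\eta_n^{1/2}+h^d)$ uniformly on compact sets.

Under (ii), $G/\gamma$ is uniformly positive-definite and has bounded derivatives. So for $j\le2$ and some $c>0$,
$$\|\nabla^j(w-w_0)\|\lesssim\gamma|t|^6,\qquad\|\nabla^jw\|\lesssim|t|^4e^{-c\gamma|t|^2}.$$
Now (12) and (15) give the convergence and the last assertion of the lemma.

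Next we localize the minimizers. The pilot tends to zero uniformly over the range of minimization; in cases (b) and (c) this holds because $\|G\|\lesssim\gamma(\log n)^{2+d\epsilon}$ there. Thus $\lambda(q_G)\ge1/2$ for $|t|\le1$. If $e$ is a leading unit eigenvector of $C$, then (10) gives, for all $C\in\mathcal F$,
$$\delta_h(q_C)\gtrsim(e^\top t)^4\min(\|C\|^2,h^{-4}),\qquad|t|\le1.$$
Moreover $\inf_{|e|=1}\int_{|t|\le1}(e^\top t)^4p>0$ and $\int_{|t|\le1}|\hat p-p|=o_P(1)$. Hence there is $c>0$ such that, with probability tending to one,
$$S_n(C)\ge R(K)|C|^{-1/2}+c\min(\|C\|^2,h^{-4})$$
over the whole range. The same bound holds for $M_n+h^dR(f)$.

The sets on which $S_n$ or $M_n$ is at most $M(C_0)+1$ therefore lie in a fixed compact subset of $\mathcal F$. It follows that minimizers exist and converge to $C_0$. They are unique because the Hessians are positive-definite near $C_0$. Expanding $0=\nabla S_n(\hat C)$ about $C_n$ gives (16). □

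The third lemma solves the bias equation. Write $V=\gamma^{-\nu}(W-W_0)$. Let $\partial$ stand for the identity, a first derivative in $A$, or a first or second derivative in $\theta$.

**Lemma 3.** *Consider case (a) with any $L$ satisfying (L), or case (b) or (c) with $L=\phi$.*

*(i) There is a smooth map $\Phi$ such that $\Phi_n(A_n,\cdot\,;p)\to\Phi$ locally uniformly whenever $A_n\to C_0$. The point $\theta_0$ is well defined and is the only zero of $\Phi$, and $\Phi'(\theta_0)$ is invertible.*

*(ii) If $L=\phi$, then $\|\partial V\|\lesssim(1+|t|)^{4+2\nu}$ and $\|\partial W\|\lesssim|t|^4e^{-c\gamma|t|^2}$ for some $c>0$. Consequently $\partial\Phi_n(A,\theta;p)=O(1)$, and the first derivatives in $\theta$ also converge in (i).*

*(iii) There are non-random $\theta_n\to\theta_0$ such that, with the pilot $G(\cdot\,;C_n,\theta_n)$, $\mathbb E\nabla S_n(C_n)=0$ for all large $n$. They satisfy $\gamma^\nu\Phi_n(C_n,\theta_n;p)=o(n^{-1/2})$.*

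**Proof.** *Case (a).* Here $W=\delta_h'(q_A)\lambda(\gamma q_\Gamma)tt^\top$ and $n^{-1}\gamma^{-(d+6)/2}=1$, so
$$\Phi_n(A,\Gamma;p)=\int\delta'_{h/\sqrt\gamma}(q_A)\lambda(q_\Gamma)tt^\top+\int\delta_h'(q_A)\frac{\lambda(\gamma q_\Gamma)-1}{\gamma}\,p\,tt^\top .$$
Substitute $\Gamma^{-1/2}t$ for $t$ in the first integral, and use (10) and dominated convergence. The locally uniform limit is
$$\Phi(\Gamma)=2\mu\int q_{C_0}\{\lambda(q_\Gamma)-m_2(L)q_\Gamma\,p\}tt^\top.\tag{17}$$

The same substitution and polar coordinates show that $\lambda(q_\Gamma)$ and $c_Le^{-q_\Gamma}$ have equal integrals against every homogeneous polynomial of degree four. The first term of (5) equals $c_L\int q_{C_0}e^{-q_\Gamma}$. Therefore
$$\Phi=-2\mu\nabla\Psi .$$
The second derivative of $\Psi$ in a direction $E\ne0$ is
$$\int q_{C_0}q_E^2\{c_Le^{-q_\Gamma}+m_2(L)p\}>0.$$
The second term of (5) is at least a constant times $\|\Gamma\|^2$, and the first diverges as $\Gamma$ approaches a singular matrix. So $\Psi$ has exactly one critical point, its minimizer, and (i) follows. For $L=\phi$, the bounds on $\partial V$ and $\partial W$ follow directly from (10).

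*Cases (b) and (c).* Put
$$u=A^{1/2}t,\qquad q=|u|^2,\qquad P=I+\gamma Y,\qquad z=\gamma\tau\,u^\top P^3u .$$
For $C=A^{1/2}NA^{1/2}$ we have $q_C=u^\top Nu$ and $q_G=\gamma\tau|N|^{-\epsilon}u^\top PN^{-1}PN^{-1}Pu$. Differentiating at $N=I$ in the direction $E$ gives
$$\langle W,A^{1/2}EA^{1/2}\rangle=e^{-z}\big[\delta_h'(q)\,u^\top Eu+\delta_h(q)\{2\gamma\tau\,u^\top PEP^2u+\epsilon z\operatorname{tr}E\}\big].\tag{18}$$
Since $z\asymp\gamma|t|^2$ and $|\partial z|\lesssim z$, the bound on $\partial W$ follows from (10).

Subtracting $\delta_h'(q)u^\top Eu$ and regrouping, we obtain $\langle V,A^{1/2}EA^{1/2}\rangle=V_1+V_2+V_3+V_4$, where
$$\begin{aligned}
V_1&=\gamma^{-2}\{e^{-z}(1+z)-1\}\,\delta_h'(q)\,u^\top Eu,\\
V_2&=\gamma^{-2}ze^{-z}\{2\delta_h(q)/q-\delta_h'(q)\}\,u^\top Eu,\\
V_3&=2\tau e^{-z}\{\delta_h(q)/q\}\,\gamma^{-1}\{q\,u^\top PEP^2u-(u^\top P^3u)(u^\top Eu)\},\\
V_4&=\epsilon\gamma^{-2}ze^{-z}\delta_h(q)\operatorname{tr}E .
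\end{aligned}$$
We bound each term and find its pointwise limit.

- Since $|\partial\{e^{-z}(1+z)-1\}|\lesssim z^2$, we have $|\partial V_1|\lesssim|t|^8$. The limit of $V_1$ is $-\mu\tau^2q^3u^\top Eu$.
- By (10), $2\delta_h(q)/q-\delta_h'(q)$ is $O(h^2q^2)$ and its derivative is $O(h^2q)$. So $|\partial V_2|\lesssim h^2\gamma^{-1}|t|^8$, and $V_2\to0$.
- The last expression in braces in $V_3$ is a polynomial in $\gamma Y$ with no constant term. Its linear part is $3\gamma\{q\,u^\top YEu-(u^\top Yu)(u^\top Eu)\}$. So $|\partial V_3|\lesssim|t|^6$, and $V_3$ tends to $6\mu\tau q\{q\,u^\top YEu-(u^\top Yu)(u^\top Eu)\}$.
- In case (b), $V_4=0$. In case (c), $|\partial V_4|\lesssim|t|^6$ and $V_4\to\mu\tau q^3\operatorname{tr}E$.

This proves the bound on $\partial V$. For the first term of (9), substitute $\gamma^{-1/2}t$ for $t$ in (18). As $A\to C_0$,
$$\begin{aligned}\gamma^{(d+4)/2}\int\langle W,A^{1/2}EA^{1/2}\rangle&\to2\mu\int q\,(u^\top Eu)(1+\tau q)e^{-\tau q}\\&=\tfrac14\mu(d+2)(d+6)(4\pi)^{-d/2}|C_0|^{-1/2}\tau^{-(d+4)/2}\operatorname{tr}E .\end{aligned}$$
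In (9) this is multiplied by $n^{-1}\gamma^{-(d+8)/2}$, which equals one in case (b) and tends to zero in case (c). Dominated convergence, applied along any convergent sequence of values of $\theta$, gives the locally uniform convergence in (i). The limit is such that $\langle\Phi(\theta),C_0^{1/2}EC_0^{1/2}\rangle$ is $\mu$ times the left side of (8).

Since $Q(Y,I)=0$, the equation for $E=I$ is $d\,\alpha(\tau)=\tau^2\int q^4p$. It has exactly one positive root, and this root is simple. By the Cauchy–Schwarz inequality, $Q(Y,Y)\ge0$. Equality forces $Yu$ to be parallel to $u$ for all $u$ near the origin, and hence $Y$ to be a multiple of $I$. So $Q$ is positive-definite on the matrices of trace zero, and the remaining equations determine $Y$ uniquely. The Jacobian at $\theta_0$ is block triangular with invertible diagonal blocks. This proves (i).

*Remaining assertions.* The bounds in (ii), together with $n^{-1}\gamma^{-\nu-(d+4)/2}\le1$, give $\partial\Phi_n=O(1)$. Locally uniform convergence with bounded second derivatives implies locally uniform convergence of first derivatives. This completes (ii).

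For (iii), use $\nabla M_n(C_n)=0$, (12) and (13). With $A=C_n$,
$$\mathbb E\nabla S_n(C_n)=\gamma^\nu\Phi_n(C_n,\theta;p)-n^{-1}\int Wp+\nabla T_n(C_n).\tag{19}$$
The last two terms are $o(n^{-1/2})=o(\gamma^\nu)$. So the continuous maps $\bar\Phi_n(\theta)=\gamma^{-\nu}\mathbb E\nabla S_n(C_n)$ converge to $\Phi$ locally uniformly. Fix any sufficiently small closed ball centred at $\theta_0$. For large $n$, the map $\theta\mapsto\theta-\Phi'(\theta_0)^{-1}\bar\Phi_n(\theta)$ sends the ball into itself, and by Brouwer's theorem it has a fixed point. Letting the radius decrease slowly gives zeros $\theta_n\to\theta_0$ of $\bar\Phi_n$. The final claim follows from (19). □

**Proof of Theorem 1.** The properties of $\Psi$ were established in the proof of Lemma 3. By (3) and (17), the left side of (4) at $G=\gamma\Gamma$ is $\gamma(2\mu)^{-1}\operatorname{vec}\Phi(\Gamma)$. It vanishes exactly when $\Gamma=\Gamma_0$. Finally, take $G_n^*=\gamma\theta_n$ from Lemma 3(iii). □

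**Proof of Theorem 2.** Here $\gamma=n^{-2/(d+6)}$ and $W=\delta_h'(q_{C_n})\lambda(q_{G_n})tt^\top$.

*Part (i).* Let $G_n$ be any non-random sequence with $\Gamma_n=G_n/\gamma\to\Gamma_0$. Put
$$Z_n=r_n^{-1}\{\nabla S_n(C_n)-\mathbb E\nabla S_n(C_n)\}=r_n^{-1}\int W(\hat p-\mathbb E\hat p),$$
and apply Lemma 1 with $v=\langle W,E\rangle$. By (14), the variance of the linear term is at most a constant times
$$n^{-1}\int|t|^8\lambda(q_{G_n})^2p=r_n^2\int\{\gamma|t|^2\lambda(\gamma q_{\Gamma_n})^2\}\,|t|^6p .$$
The factor in braces is bounded, by (11), and tends to zero pointwise. So this variance is $o(r_n^2)$.

For the degenerate term, write $v(t)=\gamma^{-2}\ell_n(\gamma^{1/2}t)$, where
$$\ell_n=\delta'_{h/\sqrt\gamma}(q_{C_n})\,q_E\,\lambda(q_{\Gamma_n})\to\ell=2\mu\,q_{C_0}q_E\,\lambda(q_{\Gamma_0})$$
pointwise. The $L_2$ norms also converge, as is seen by substituting $\Gamma_n^{-1/2}t$ for $t$. Hence $\ell_n\to\ell$ in $L_2$. Since $r_n^{-1}\gamma^{-2}=n\gamma^{d/4}$, Lemma 1 with $g=\gamma^{1/2}$ and the Cramér–Wold device give $Z_n\to Z$ in distribution. For $G_n=G_n^*$ the gradient has mean zero, and (16) proves (i).

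*Part (iii).* Write $G=G_n$, let $\eta_n$ be as in the proof of Lemma 2, and put $\sigma_n=\eta_n+\|G\|$. Since $\eta_n\gtrsim n^{-1}\|G\|^{-(d+4)/2}$, we have $\sigma_n\gtrsim\gamma$. Define
$$N_1=n^{-1}\int q_{C_0}\lambda(q_G)\,tt^\top,\qquad N_2=m_2(L)\int q_{C_0}q_G\,p\,tt^\top .$$
By (10),
$$\Big\|n^{-1}\int W-2\mu N_1\Big\|\lesssim\eta_n(\|C_n-C_0\|+h^2\|G^{-1}\|)=o(\eta_n).$$
By dominated convergence, $\int(W-W_0)p=-2\mu N_2+o(\|G\|)$. By Lemma 1 and (11), each entry of $\nabla S_n(C_n)$ has variance at most a constant times
$$n^{-1}\|G^{-1}\|+n^{-2}|G|^{-1/2}\|G^{-1}\|^4\le|G|^{1/2}(\eta_n\|G\|+\eta_n^2)=o(\sigma_n^2).$$
Together with (12) and (13), these estimates give
$$\nabla S_n(C_n)=2\mu(N_1-N_2)+o_P(\sigma_n).$$
By (16), it suffices to show that $\liminf\|N_1-N_2\|/\sigma_n>0$.

Suppose instead that $N_1-N_2=o(\sigma_n)$ along a subsequence. Since $\operatorname{tr}N_1\asymp\eta_n$ and $\operatorname{tr}N_2\asymp\|G\|$, we get $\eta_n\asymp\|G\|\asymp\sigma_n$. For a leading unit eigenvector $e$ of $G$,
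$$e^\top N_2e\gtrsim\|G\|,\qquad e^\top N_1e\lesssim\frac{\eta_n}{\|G\|\,\|G^{-1}\|}.$$
The second bound follows on substituting $G^{-1/2}t$ for $t$. Hence $\|G\|\|G^{-1}\|$ is bounded. Then $\|G\|\asymp\eta_n\asymp n^{-1}\|G\|^{-(d+4)/2}$, so $\|G\|\asymp\gamma$.

Along a further subsequence, $G/\gamma\to\Gamma\in\mathcal F$. Since $2\mu(N_1-N_2)=\gamma\Phi(G/\gamma)$, we have $\Phi(\Gamma)=0$. Thus $\Gamma=\Gamma_0$, contrary to the hypothesis.

*Part (ii).* Start from a subsequence attaining the upper limit. Passing to a further subsequence, we may assume that $G_n/\gamma$ either stays away from $\Gamma_0$ or converges to it. In the first case the probability tends to zero by (iii), because $r_n=o(\gamma)$. In the second case,
$$r_n^{-1}\mathrm{RE}\{\hat H(G_n)\}=-\{\mathcal J^{-1}+o_P(1)\}(Z_n+\beta_n),$$
with $\beta_n$ non-random and $Z_n\to Z$ as in part (i). If $\|\beta_n\|\to\infty$, the probability again tends to zero. Otherwise we may assume that $\beta_n\to\beta$, and the probability tends to $P\{\|\mathcal J^{-1}(Z+\beta)\|\le x\}$. By the inequality of Anderson (1955), translating a symmetric convex set cannot increase its measure under a centred normal law. This proves (ii). □

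**Proof of Corollary 1.** Let $\omega(\Gamma)=\gamma^{-1}\omega_4(\gamma\Gamma)$, with $\gamma=n^{-2/(d+6)}$. This function does not depend on $n$. In each class, $G_n/\gamma$ therefore lies in a fixed, relatively closed subset of $\mathcal F$. By Theorem 2(iii), it suffices to find a density whose $\Gamma_0$ is outside that subset.

If $X_i$ is replaced by $TX_i$, with $T$ invertible, then $p(t)$ becomes $p(T^\top t)$ and $C_0$ becomes $TC_0T^\top$. The new function $\omega$ takes the value $|\det T|^{-1}(T^{-\top})^{\otimes4}\omega(\Gamma)$ at $T\Gamma T^\top$. By (4), $\Gamma_0$ becomes $T\Gamma_0T^\top$. In particular, $\Gamma_0$ is a multiple of $I$ whenever $f$ is invariant under permutations and sign changes of the coordinates.

(i) For a normal density, $\Gamma_0$ is therefore a multiple of the covariance matrix. Choose this matrix to be non-diagonal.

(ii) Take $f=(1-a)\phi+a\,\phi(\cdot-a^{-1/2}e_1)$, with $e_1$ the first coordinate vector, and let $a\to0$. Then $|p-e^{-|t|^2}|\le4ae^{-|t|^2}$. The convex functions $M$ and $\Psi$, and hence their minimizers, converge to those for $\phi$. So $\Gamma_0$ tends to a positive multiple of $I$, whereas the covariance matrix tends to $I+e_1e_1^\top$. Any sufficiently small $a$ will do.

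(iii) Let $f$ be the $d$-fold product of the univariate density proportional to $\phi(x)\{1+j^{-2}\cos(jx)\}$. Then $\Gamma_0$ is a multiple of $I$. If $\omega(\Gamma_0)=0$, the spherical symmetry of $\lambda(q_{\Gamma_0})$ gives
$$\int t_1^4|t|^2p=3\int t_1^2t_2^2|t|^2p .$$
As $j\to\infty$, the univariate density and its first two derivatives stay bounded in $L_2$, while the norm of its third derivative diverges. So the left side diverges and the right side stays bounded. Fix $j$ so large that $\omega(\Gamma_0)\ne0$.

Let $\dot\omega$ be the derivative of $\omega(x\Gamma_0)$ at $x=1$. For $e\ne0$,
$$\dot\omega^\top e^{\otimes4}=-\int(e^\top t)^4\{\tfrac12(d+4)\lambda(q_{\Gamma_0})+m_2(L)q_{\Gamma_0}p\}<0.$$
Suppose that, for every $T$, the matrix $T\Gamma_0T^\top$ minimized $\|\omega\|$ for the transformed density. Stationarity under scaling would give $\dot\omega^\top N^{\otimes4}\omega(\Gamma_0)=0$ for every $N=T^{-1}T^{-\top}\in\mathcal F$. Letting $N\to ee^\top$ gives $\omega(\Gamma_0)^\top e^{\otimes4}=0$ for all $e$. Since $\omega(\Gamma_0)$ is a symmetric tensor, it must vanish, which is a contradiction. So some linear image of $f$ has the required property. □

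**Proof of Theorem 3.** Take $B_n$ corresponding to the pilot $G(\cdot\,;C_n,\theta_n)$ of Lemma 3(iii), in case (b) for part (i) and in case (c) for part (ii). Then
$$\nabla S_n(C_n)=\int W(\hat p-\mathbb E\hat p),\qquad\|W\|\lesssim|t|^4e^{-c\gamma|t|^2}.$$
In Lemma 1, the linear term has variance $O(n^{-1})$ by (D$_4$). The degenerate term has variance $O(n^{-2}\gamma^{-(d+8)/2})$. In case (b) this is $O(n^{-1})$, and (16) proves (i).

In case (c) the variance of the degenerate term is $o(n^{-1})$. By (18), $W\to2\mu q_{C_0}tt^\top$ pointwise, so $\int\|W-2\mu q_{C_0}tt^\top\|^2p\to0$ by dominated convergence. By Parseval's identity, $2\check W*f\to\xi$ in $L_2$, and hence in $L_2(f)$. Thus
$$\nabla S_n(C_n)=n^{-1}\sum_i\{\xi(X_i)-\mathbb E\xi(X_1)\}+o_P(n^{-1/2}),$$
and (16) proves (ii). □

**Proof of Theorem 4.** We first establish two properties of $\tilde p$. Put $m(t)=(1+|t|)^{4+2\nu}$. Since $0\le\chi\le\min(1,ke^{-b^2|t|^2})$,
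$$n^{-1}\int m\chi\lesssim n^{-1}b^{-(d+4+2\nu)}\to0.$$
By (13), $\mathbb E|\tilde p-p|\le(1-\chi)p+2\chi\{(p/n)^{1/2}+n^{-1}\}$. Dominated convergence and the Cauchy–Schwarz inequality then give
$$\int m\,|\tilde p-p|=o_P(1).\tag{20}$$

Next, evaluate $V$ at the non-random point $(C_n,\theta_n)$ and consider $\gamma^\nu\int V(\tilde p-p)$. Put $a=\min(k,s-2-\nu)$, so that $a>d/4$. We have $\mathbb E\tilde p=(1-n^{-1})\chi p$ and $1-\chi\le(b|t|)^{2a}$. By (D$_s$) and (14), the mean is $O\{\gamma^\nu(b^{2a}+n^{-1})\}=o(\rho_n)$. By Lemma 1, the variance of each entry is at most a constant times
$$\gamma^{2\nu}\{n^{-1}b^{-4-2\nu}+n^{-2}b^{-d-8-4\nu}\}=(\log n)^{-4\nu}\{n^{-1}b^{2\nu-4}+n^{-2}b^{-d-8}\}.$$
This is $o(\rho_n^2)$, by (14) and $b^2\ge\gamma_0$. With Lemma 3(iii), we obtain
$$\Phi_n(C_n,\theta_n;\tilde p)=o_P(\rho_n\gamma^{-\nu}).\tag{21}$$

*The initial step.* Lemma 2, applied in case (a) with $\Gamma=I$, gives $\hat C^{(0)}-C_n=O_P(n^{-2/(d+6)})$. This is $O_P(\gamma)$ in all three cases. The point $\theta_0$ depends only on $C_0$ and on finitely many moments of $p$, of order at most $4+2\nu$. The quadratic forms in (5) and (8) remain positive-definite under small perturbations of these quantities, so the solution remains unique and varies continuously. By (20), $\tilde\theta$ is defined with probability tending to one, and $\tilde\theta\to\theta_0$ in probability.

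*One iteration.* Suppose that $A=\hat C^{(j-1)}\to C_0$ in probability. By (20) and Lemma 3(ii), $\partial\Phi_n(\cdot,\cdot\,;\tilde p)-\partial\Phi_n(\cdot,\cdot\,;p)=o_P(1)$ uniformly on compact sets. The fixed-point argument of Lemma 3 therefore gives, with probability tending to one, a root of $\Phi_n(A,\cdot\,;\tilde p)$ within $o_P(1)$ of $\theta_0$. Hence $\hat\theta=\hat\theta^{(j)}$ exists with probability tending to one and converges to $\theta_0$ in probability.

Expanding the equation that defines $\hat\theta$,
$$0=\Phi_n(C_n,\theta_n;\tilde p)+O_P(\|A-C_n\|)+\{\Phi'(\theta_0)+o_P(1)\}(\hat\theta-\theta_n).$$
By (21),
$$\|\hat\theta-\theta_n\|=O_P(\|A-C_n\|)+o_P(\rho_n\gamma^{-\nu}).\tag{22}$$

Let $F_n(A,\theta)$ be the gradient of $S_n-M_n$ at $C=A$ when the pilot is $G(\cdot\,;A,\theta)$. By (12),
$$F_n(A,\theta)=\gamma^\nu\int Vp+\int W(\hat p-p)+\nabla T_n(A).$$
By Lemma 3(ii) and (15), $F_n$ has Lipschitz constant $O_P(\gamma^\nu)$ on a fixed neighbourhood of $(C_0,\theta_0)$. Moreover, $F_n^*=F_n(C_n,\theta_n)$ is the gradient analysed in the proofs of Theorems 2(i) and 3, so $F_n^*=O_P(\rho_n)$.

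Now let $S_n$ use the pilot $G(\cdot\,;A,\hat\theta)$. By Lemma 2, the Hessian of $S_n-M_n$ is $O_P(\gamma)$. Using $\nabla M_n(C_n)=0$ and then (22),
$$\begin{aligned}\nabla S_n(C_n)&=F_n(A,\hat\theta)+O_P(\gamma\|A-C_n\|)\\&=F_n^*+O_P(\gamma\|A-C_n\|)+o_P(\rho_n).\end{aligned}$$
By (16),
$$\hat C^{(j)}-C_n=-\mathcal J^{-1}F_n^*+O_P(\gamma\|\hat C^{(j-1)}-C_n\|)+o_P(\rho_n).$$

*Conclusion.* By induction, for each $j\ge1$,
$$\hat C^{(j)}-C_n=-\mathcal J^{-1}F_n^*+O_P(\gamma^{j+1})+o_P(\rho_n).$$
At $j=k+\nu-1$ we have $\gamma^{j+1}=\gamma^{k+\nu}=o(\rho_n)$, by (14) and $k>d/4$. Hence $\mathrm{RE}(\hat H)=-\mathcal J^{-1}F_n^*+o_P(\rho_n)$. This is the expansion satisfied by the selector with the corresponding theoretical pilot. □
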